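# Approximability of Stability Radii of Binary Programs in Absolute Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stability radius of a binary min–sum problem in the maximum norm can be calculated in polynomial time whenever the problem itself can be solved in polynomial time. We study what remains of this for other norms, with objective coefficients unrestricted in sign. For every absolute norm, we characterize the accuracy attainable with an optimization oracle, up to a constant factor and a polynomial change in the number of calls. For the $\ell_p$ norm with fixed $1<p<\infty$ and $w$ unstable coefficients, the best factor with a fixed, sufficiently large polynomial number of calls is $\Theta(w^{(p-1)/p^2})$. For integer $p$, improving this exponent is NP–hard for a specially constructed, polynomially solvable problem. In particular, the optimal exponent for the Euclidean radius is $1/4$.

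**Keywords:** Stability radius, Sensitivity analysis, Tolerance approach, Oracle complexity, Hardness of approximation, List decoding

## 1 Introduction

We consider binary min–sum problems

$$(P):\quad \min\{c\cdot x \mid x\in X\},$$

where $X\subseteq\{0,1\}^n$ and the objective coefficients may have either sign. Let $\bar x\in X$ be $\epsilon$–optimal, that is, $c\cdot\bar x\le(1+\epsilon)\,c\cdot x$ for all $x\in X$. Throughout, $0\le\epsilon\le1$.

The coefficients with index in $W=\{1,\dots,w\}$ are *unstable*, and their perturbations are measured in a norm on $\mathbb R^w$. The *stability radius* $\rho$ is the largest number, possibly infinite, such that $\bar x$ stays $\epsilon$–optimal under all perturbations of norm at most $\rho$. We assume that the norm is *absolute*: it depends only on the absolute values of the components. It is *symmetric* if it is also invariant under permutations.

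Chakravarti and Wagelmans [3] proved that for the $\ell_\infty$ norm, $\rho$ can be found by solving polynomially many instances of $(P)$. They also treated weighted $\ell_\infty$ norms, which give the tolerance radii of Wendell [19]. Together with converse results of Van Hoesel and Wagelmans [18], this suggests that stability analysis is exactly as hard as optimization; see also Schulz [14].

Other norms are equally natural. For an optimal solution and $w=n$, for instance, the Euclidean radius is the distance from $c$ to the boundary of the cone of objective vectors for which $\bar x$ is optimal. A formula for it, as a minimum over all feasible solutions, appears in Sotskov, Leontev and Gordeev [16]. Friedlander [8] states the formula for all $\ell_p$ norms in a recent smoothed analysis. For general convex bodies given by an oracle, Brieden et al. [2] showed that the attainable accuracy for Euclidean radii is of order $\sqrt{n/\log n}$. To our knowledge, it was not known whether the theorem of [3] holds for any $\ell_p$ norm with $1<p<\infty$, or how well these radii can be approximated.

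We will show that, for every absolute norm, an algorithm which uses a solver for $(P)$ as a black box can do essentially no better than to calculate a fixed list of tolerance radii and return the smallest (Theorems 2.1 and 2.2). In this sense the approach of [3] is universal. We evaluate the resulting accuracy up to a logarithmic factor for every symmetric norm, and up to a constant factor for each $\ell_p$ norm. For $\epsilon=0$, we also determine the symmetric norms for which a deterministic algorithm can find the exact radius with polynomially many calls.

We then drop the black box restriction. For every $\eta>0$ we construct a problem which is polynomially solvable for all objective vectors, but whose Euclidean radius is NP–hard to approximate within $n^{1/4-\eta}$. This matches the upper bound. The construction gives the optimal exponent for every integer $p\ge2$, and a positive exponent for every family of symmetric norms whose black box factor grows polynomially. Finally, we prove weaker hardness results for the classical closure problem.

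Some of our tools are borrowed. Hiding a random set from an oracle is a familiar technique in submodular optimization [17]. Dobzinski and Vondrák [6] used list decodable codes to turn lower bounds for value oracles into computational hardness. We adapt their idea to an oracle that has to optimize. The exponent $1/4$ also occurs in the related minimum union problem [4], where its optimality rests on an average case conjecture.

## 2 Approximating stability radii with an optimization oracle

An algorithm *has factor* $R\ge1$ if it returns a number $\hat\rho$ with $\rho\le\hat\rho\le R\rho$. A randomized algorithm must do so with probability at least $2/3$.

An *oracle algorithm* knows the norm, $c$, $\bar x$ and $\epsilon$, but has access to $X$ only through *calls*. In a call it submits an objective vector and receives an optimal solution. It must be correct however ties are broken, and only the calls are counted.

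Let $\|\cdot\|_*$ be the dual norm, which is absolute and hence monotone on non–negative vectors. For $S\subseteq W$ and $x\in X$, put

$$\varphi(S)=\|\mathbf 1_S\|_*,\qquad S(x)=\{i\in W\mid x_i\ne\bar x_i\},\qquad g(x)=(1+\epsilon)\,c\cdot x-c\cdot\bar x .$$

The function $\varphi$ is monotone and subadditive, and $g\ge0$ on $X$. Let $D(x)$ be the dual norm of the restriction of $(1+\epsilon)x-\bar x$ to $W$. The largest decrease of $g(x)$ under a perturbation of norm $t$ is $tD(x)$. Therefore

$$\rho=\min\{g(x)/D(x)\mid x\in X,\ D(x)>0\},\tag{1}$$

where an empty minimum is $\infty$. For $\epsilon=0$ we have $D(x)=\varphi(S(x))$. If $\bar x=0$, then (1) does not depend on $\epsilon$. All our hard instances have $\bar x=0$, so the lower bounds hold for every $\epsilon$.

### 2.1 Lists of tolerance radii

Write $v(S)=\sum_{i\in S}v_i$. We call $v\in\mathbb R^w_+$ *admissible* if $v(S)\le\varphi(S)$ for all $S\subseteq W$. Let $\beta(N)$ be the smallest $\beta\ge 1$ for which there is a list $\mathcal L$ of at most $N$ admissible vectors with

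$$\varphi(S)\le\beta\max_{v\in\mathcal L}v(S)\qquad\text{for all }S\subseteq W.\tag{2}$$

This number depends on the norm only. The vectors $\varphi(\{i\})\mathbf 1_{\{i\}}$ show that $\beta(w)\le w$. Also $\beta(2^w)=1$, because every $S$ has a vector $v\ge0$ in the unit ball with $v(S)=\varphi(S)$.

For $v\ge0$ define

$$\tau(v)=\min\{g(x)/v(S(x))\mid x\in X,\ v(S(x))>0\}.$$

For $\epsilon=0$ this is the tolerance radius with weights $v$.

To calculate it, consider for each $i$ with $v_i>0$ the set $\{x\in X\mid x_i\neq\bar x_i\}$. One call, with a large penalty on $x_i=\bar x_i$, optimizes over this set. On it, $g(x)/v(S(x))$ is a ratio of affine functions with positive denominator. Such a ratio can be minimized over a set of binary vectors by $O(n\log n)$ linear optimizations [5, Theorem 3.6]. Hence $O(wn\log n)$ calls suffice to find $\tau(v)$.

**Theorem 2.1** *For every absolute norm and every $N\ge1$, there is a deterministic oracle algorithm which makes $O(Nwn\log n)$ calls and has factor $\beta(N)$ if $\epsilon=0$, and factor $3\beta(N)$ if $0<\epsilon\le1$.*

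**Proof.** Take a list satisfying (2) with $\beta=\beta(N)$. For $\epsilon=0$, return $\min_{v\in\mathcal L}\tau(v)$ and compare with (1).

For $\epsilon>0$, let $\bar S=\{i\in W\mid\bar x_i=1\}$. Monotonicity and the triangle inequality give

$$\max\{\varphi(S(x)),\ \epsilon\varphi(\bar S)\}\le D(x)\le2\varphi(S(x))+\epsilon\varphi(\bar S).$$

Let $\hat\rho$ be the smallest of the numbers $\tau(v)$ and, if $\bar S\ne\emptyset$, the number $\min_{x\in X}g(x)/(\epsilon\varphi(\bar S))$. The first inequality yields $\hat\rho\ge\rho$. The second yields $\hat\rho D(x)\le(2\beta+1)g(x)$ whenever $D(x)>0$. □

### 2.2 A matching lower bound

We will show that each call can be replaced by one admissible vector. In the next two lemmas, $I$ is a finite non–empty set and $f(S)$, for $S\subseteq I$, is the value of some absolute norm at $\mathbf 1_S$.

**Lemma 2.1** *Let $a\in\mathbb R_+^I$ and $M=\max_{S\subseteq I}\{a(S)-f(S)\}$. There is a vector $u$ with $0\le u\le a$ and $a(I)-u(I)\le M$, such that $u(S)\le4f(S)$ for all $S\subseteq I$.*

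**Proof.** Maximize $u(I)$ subject to $0\le u\le a$ and $u(S)\le4f(S)$ for all $S$. By linear programming duality, the maximum equals

$$\min_{y\ge0}\Big\{a(I)-\sum_{i\in I} a_i\min\{1,t_i\}+4\sum_Sy_Sf(S)\Big\},\qquad\text{where } t_i=\sum_{S\ni i}y_S.\tag{3}$$

Fix $y$ and let $Z_0=\{i\mid t_i\ge1/2\}$. Since $\mathbf 1_{Z_0}\le2\sum_Sy_S\mathbf 1_S$, we have $f(Z_0)\le2\sum_Sy_Sf(S)$.

Select each set $S$ independently with probability $1-\exp(-2y_S)$, which is at most $2y_S$. Let $Z$ be the union of $Z_0$ and the selected sets. By subadditivity, $\mathbb E f(Z)\le4\sum_Sy_Sf(S)$. Because $1-\exp(-2t)\ge t$ on $[0,1/2]$, each $i$ lies in $Z$ with probability at least $\min\{1,t_i\}$. Hence

$$\sum_ia_i\min\{1,t_i\}\le\mathbb E\,a(Z)\le M+4\sum_Sy_Sf(S).$$

So (3) is at least $a(I)-M$. □

Let $J$ be disjoint from $I$, with $|J|\ge f(I)$. We identify binary vectors on $I\cup J$ with pairs $(S,U)$, where $S\subseteq I$ and $U\subseteq J$, and define

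$$G=\{(S,U)\mid |U|\ge f(S)\}.$$

Given an objective vector $h$, a pair is *exposed* if its value is strictly smaller than that of every member of $G$.

**Lemma 2.2** *Let $B$ consist of $\lceil f(I)\rceil$ elements of $J$ with the smallest coefficients in $h$. There is a vector $u\in\mathbb R_+^I$, with $u(S)\le4f(S)$ for all $S$, such that every exposed pair $(S^*,U^*)$ satisfies*

$$u(S^*)>|U^*\setminus B|-1.\tag{4}$$

*If $f(S)$ depends only on $|S|$, and $I$ is listed in an order of non–decreasing $h_i$, then $u$ can be chosen non–increasing in this order.*

**Proof.** Put $a_i=\max\{-h_i,0\}$ for $i\in I$, and

$$\theta=\max\{0,\max_{j\in B}h_j\},\qquad\mu=\sum_{j\in J}\min\{h_j,0\}.$$

Given $S\subseteq I$, take the elements of $S$ with negative coefficient, any $\lceil f(S)\rceil$ elements of $B$, and all elements of $J$ with negative coefficient. This is a member of $G$ of value at most

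$$-a(S)+\theta(f(S)+1)+\mu.$$

On the other hand, the value of $(S^*,U^*)$ is at least

$$-a(S^*)+\theta|U^*\setminus B|+\mu.$$

If $\theta=0$, the choice $S=I$ shows that no pair is exposed, and we take $u=0$. Otherwise, scale $h$ so that $\theta=1$, and take $M$ and $u$ from Lemma 2.1. Choosing $S$ to attain $M$, we find for an exposed pair that

$$|U^*\setminus B|-1<a(S^*)-M\le u(S^*).$$

For the last statement, note that $a$ is non–increasing in the given order. The non–increasing rearrangement of $u$ therefore still has all properties stated in Lemma 2.1. □

**Theorem 2.2** *Fix an absolute norm on $\mathbb R^w$ and an integer $T\ge1$. Suppose that an oracle algorithm, possibly randomized, has factor $R$ and makes at most $T$ calls on all instances with $n=w+640w^3$. Then*

$$\beta(3w^2T)\le20R.$$

**Proof.** Since $\beta(w)\le w$ and $\beta(2^w)=1$, we may assume $R\le w$ and $T\le2^w$. Number the unstable variables so that $\varphi(\{1\})\le\dots\le\varphi(\{w\})$. For each $i\in W$ we will find $3wT$ admissible vectors which satisfy (2), with $\beta=20R$, for all sets whose largest element is $i$.

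Let $I=\{1,\dots,i\}$, and let $J$ be the set of the $640w^3$ stable variables. The other variables are fixed at $0$. Put $f=\varphi/\sigma$, where $\sigma$ is chosen so that $f(\{i\})=40wR$. Then

$$\lceil f(I)\rceil\le40w^3=|J|/16.$$

We take $c=\mathbf 1_J$ and $\bar x=0$. By (1), the instance $X=G$ has radius at least $1/\sigma$. Fix an oracle for it. Lemma 2.2 associates a set $B$ and a vector $u$ with every call in a run on $G$.

Let $S^*\subseteq I$ contain $i$, and put $m=2\lfloor f(S^*)/(4R)\rfloor$, so that $20w\le m\le|J|$. Draw an $m$–element set $U^*\subseteq J$ uniformly at random. The instance $X^*=G\cup\{(S^*,U^*)\}$ has radius at most

$$m/\varphi(S^*)\le1/(2R\sigma).$$

We let its oracle answer as for $G$, unless $(S^*,U^*)$ is exposed.

Run the algorithm on $G$ and on $X^*$ with the same random bits. With probability at least $1/3$ both outputs are correct, and hence different. In that case some call of the run on $G$ exposes $(S^*,U^*)$.

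The run on $G$ is independent of $U^*$. For each of its calls, therefore,

$$\Pr\big[\,|U^*\cap B|\ge m/2\,\big]\le\binom m{m/2}16^{-m/2}\le2^{-m}.$$

The probability that this happens for some call is at most $T2^{-m}<1/12$. By (4), with probability at least $1/4$ the run on $G$ thus produces a vector $u$ with

$$u(S^*)>\frac m2-1\ge\frac{f(S^*)}{4R}-2\ge\frac{f(S^*)}{5R}.\tag{5}$$

This event depends only on the random bits of the algorithm.

Now make $3w$ independent runs on $G$. For a given $S^*$, the probability that none produces a vector satisfying (5) is at most $(3/4)^{3w}<2^{-w}$. Hence some choice of runs serves all $S^*$ simultaneously. The corresponding vectors $v=\sigma u/4$, extended by zeros, are admissible, and (5) gives $v(S^*)\ge\varphi(S^*)/(20R)$. □

### 2.3 Symmetric norms

For a symmetric norm we write $\varphi(k)$ for the value on $k$–element sets, and scale so that $\varphi(1)=1$. Averaging over the $k$–element subsets of a larger set shows that $\varphi(k)/k$ is non–increasing. Hence the $w$ unit vectors and the constant vector with entries $\varphi(w)/w$ are admissible. They satisfy (2) with $\beta$ equal to

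$$\Gamma=\max_{1\le k\le w}\ \min\Big\{\varphi(k),\ \frac{w\,\varphi(k)}{k\,\varphi(w)}\Big\}.$$

Longer lists are of little help.

**Theorem 2.3** *For every symmetric norm and every $N\ge1$,*

$$\beta(w+1)\le\Gamma\qquad\text{and}\qquad\beta(N)\ge\frac{\Gamma}{2+\ln4N}.$$

*Consequently, polynomially many calls suffice for factor $3\Gamma$, and every oracle algorithm with polynomially many calls has factor $\Omega(\Gamma/\log w)$.*

**Proof.** In view of Theorems 2.1 and 2.2, only the second inequality remains to be shown. Fix an integer $1\le k\le w$, and let $S$ contain each element of $W$ independently with probability $k/w$. The median of $|S|$ is $k$, so $\Pr[|S|\ge k]\ge1/2$.

Suppose that $\lambda>0$ and $K$ satisfy

$$\frac kw\sum_{i\in W}\big(\exp(\lambda v_i)-1\big)\le K\tag{6}$$

for all admissible $v$. Then $\mathbb E\exp(\lambda v(S))\le\exp(K)$. By Markov's inequality, $\lambda v(S)\ge K+\ln4N$ has probability at most $1/(4N)$. For any list of $N$ admissible vectors, some $S$ with $|S|\ge k$ avoids all these events. Thus

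$$\beta(N)\ge\frac{\lambda\varphi(k)}{K+\ln4N}.\tag{7}$$

An admissible vector has $v_i\le1$ and $v(W)\le\varphi(w)$. Since $\exp(t)-1\le2t$ on $[0,1]$, (6) holds with $\lambda=1$ and $K=2k\varphi(w)/w$. If $k$ attains $\Gamma$, then $K\le2\varphi(k)/\Gamma$ and $1\le\varphi(k)/\Gamma$. Substitution in (7) gives the result. □

For the $\ell_p$ norm the logarithm disappears. Put $\alpha=1-1/p$, so that $\varphi(k)=k^\alpha$.

**Theorem 2.4** *Fix $1<p<\infty$. For the $\ell_p$ norm, polynomially many calls suffice for factor $w^{(p-1)/p^2}$ if $\epsilon=0$, and for three times this factor if $\epsilon\le1$. Every oracle algorithm, possibly randomized, which makes at most $n^d$ calls, $d\ge1$, has factor*

$$\Omega\big(w^{(p-1)/p^2}/d\big),$$

*where the implied constant depends only on $p$.*

**Proof.** A minimum is at most a weighted geometric mean, so

$$\min\{k^\alpha,(w/k)^{1/p}\}\le(k^\alpha)^{1/p}\big((w/k)^{1/p}\big)^\alpha=w^{\alpha/p}.$$

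Hence $\Gamma\le w^{\alpha/p}$, which proves the upper bound.

For the lower bound, take $k=\lfloor w^{1/p}\rfloor$ and $\lambda=(\alpha/2)\ln w$. Then $k/w\le w^{-\alpha}$. The $j$th largest entry of an admissible vector is at most $\varphi(j)/j=j^{-1/p}$.

The entries with $j\le w^{\alpha/2}$ contribute at most $w^{-\alpha}w^{\alpha/2}\exp(\lambda)=1$ to the left hand side of (6). For large $w$ all other entries satisfy $\lambda v_i\le1$, so they contribute at most $2\lambda w^{-\alpha}\varphi(w)=2\lambda$. By (7),

$$\beta(N)\ge\frac{k^\alpha}{2+(1+\ln4N)/\lambda}.$$

Now apply Theorem 2.2, in which $\ln(3w^2T)=O(d\ln w)$. □

For $\epsilon=0$ the algorithm simply returns $\min\{\rho_1,\ w^{1/p}\rho_\infty\}$, where $\rho_1$ and $\rho_\infty$ are the radii in the $\ell_1$ and $\ell_\infty$ norms. If $(P)$ is polynomially solvable for all rational objective vectors, both can be found in polynomial time. The first needs $w$ calls, and the second is given by [3].

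### 2.4 Exact calculation

Let the norm be symmetric and $\epsilon=0$. Call $k\in\{1,\dots,w-1\}$ a *corner* if $2\varphi(k)>\varphi(k-1)+\varphi(k+1)$. If there is no corner, then $\varphi(k)=k$ and $\rho=\rho_\infty$. Otherwise, let $\kappa$ be the largest value of $\min\{k,w-k\}$ over all corners.

**Theorem 2.5** *For a symmetric norm with a corner, the radius of an optimal solution can be calculated exactly with $O\big(w\binom w\kappa^2\big)$ calls. Every deterministic oracle algorithm for this task needs at least $\binom w\kappa$ calls on some instance with $n=w+1$.*

**Proof.** Each possible set $S(x)$ of size less than $\kappa$ or more than $w-\kappa$ is handled by one call which fixes all unstable variables. For the remaining solutions, enumerate the pairs of disjoint $\kappa$–element sets $A,A'\subseteq W$, and force $A\subseteq S(x)\subseteq W\setminus A'$.

On $[\kappa,w-\kappa]$ the piecewise linear interpolation of $\varphi$ is positive and convex. So for $t\ge0$ the function $(k,z)\mapsto z-t\varphi(k)$ is concave and increasing in $z$. Taking for $t$ the minimum ratio in (1) over the restricted set, we see that this ratio is attained at a vertex of the lower convex hull of the points $(|S(x)|,g(x))$. There are at most $w+1$ such vertices, and the method of Eisner and Severance [7] finds them with $O(w)$ calls.

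For the lower bound, let $k$ be a corner attaining $\kappa$. Let $X$ consist of $\bar x=0$ and all vectors $(\mathbf 1_S,1)$ with $|S|=k\pm1$. Choose $c$ so that the cost of $(\mathbf 1_S,1)$ is the affine function of $|S|$ which agrees with $\varphi$ at $k\pm1$. Then $\rho=1$, and adding any vector $(\mathbf 1_{S^*},1)$ with $|S^*|=k$ makes $\rho$ smaller.

Such a vector beats all of $X$ under an objective $h$ only if $S^*=\{i\in W\mid h_i<0\}$. Each call therefore excludes at most one candidate $S^*$. □

Thus polynomially many calls suffice for a family of symmetric norms if and only if $\kappa$ stays bounded.

### 2.5 Extension to weighted deviations

Relative errors lead to norms of the form $(\sum_i|\delta_i/\omega_i|^p)^{1/p}$ with $\omega_i>0$ and $1<p<\infty$. Here $\varphi(S)=m(S)^\alpha$, where $m_i=\omega_i^{1/\alpha}$.

Assume $m_1\le\dots\le m_w$ and put $W_i=\{1,\dots,i\}$. For each $i$, two vectors are admissible: $m_i^\alpha\mathbf 1_{\{i\}}$, and the vector with entries $m_j\,m(W_i)^{-1/p}$ on $W_i$ and $0$ elsewhere. On a set $S$ with largest element $i$, they underestimate $\varphi(S)$ by the factors

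$$\big(m(S)/m_i\big)^\alpha\qquad\text{and}\qquad\big(m(W_i)/m(S)\big)^{1/p}.$$

The smaller of these is at most $(m(W_i)/m_i)^{\alpha/p}\le w^{\alpha/p}$. Hence $\beta(2w)\le w^{\alpha/p}$, and the upper bound of Theorem 2.4 holds for arbitrary weights.

## 3 Approximating stability radii in polynomial time

The preceding lower bounds do not apply to algorithms that can inspect a description of $X$. We will now replace the random hidden solution by encodings of the satisfying assignments of a formula. The difficulty is that $(P)$ must remain easy for every objective vector, including those for which a hidden solution is the unique optimum. Lemma 2.2 will show that such an objective vector contains enough information to decode the assignment.

In this section all coefficients are unstable, so $w=n$.

### 3.1 A polynomially solvable problem

We use the codes of Parvaresh and Vardy [12]. Let $F$ be a field of characteristic $2$ with $Q$ elements, and let $r,d\ge2$. Let $\pi\in F[Y]$ be irreducible of degree $d$. The field and $\pi$ can be constructed in deterministic polynomial time [15].

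For $\xi\in F[Y]$ of degree less than $d$, put $\xi_i=\xi^{Q^i}\bmod\pi$ and

$$C_{Q,r}(\xi)=\{(y,\xi_0(y),\dots,\xi_{r-2}(y))\mid y\in F\}\subseteq F^r.$$

This set has $Q$ elements. The next lemma is the standard decoding argument for these codes [9, 12]. We include the proof for the form that we need.

**Lemma 3.1** *Given a non–empty set $A\subseteq F^r$, all $\xi$ with $|C_{Q,r}(\xi)\cap A|>rd|A|^{1/r}$ can be listed in deterministic time polynomial in $Q^r$ and $d$.*

**Proof.** Let $\Delta=\lfloor|A|^{1/r}\rfloor$. If $\Delta\ge Q$ there is nothing to list, so assume $\Delta<Q$.

Since $(\Delta+1)^r>|A|$, linear algebra gives a non–zero polynomial $\Psi(Y,Z_0,\dots,Z_{r-2})$ which has degree at most $\Delta$ in each variable and vanishes on $A$. As $\pi$ has no root in $F$, we may divide out powers of $\pi(Y)$ and assume that $\pi$ does not divide $\Psi$.

For a $\xi$ as in the statement, $\Psi(Y,\xi_0(Y),\dots,\xi_{r-2}(Y))$ has degree at most $rd\Delta$ and more than $rd\Delta$ roots. So it is zero. Reducing modulo $\pi$, we see that $\xi$, as an element of the field $F[Y]/(\pi)$, is a root of

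$$\Psi\big(Y,Z,Z^Q,\dots,Z^{Q^{r-2}}\big).$$

This polynomial in $Z$ has degree less than $Q^{r-1}$. It is non–zero, because $\Delta<Q$ ensures that distinct monomials in the $Z_i$ become distinct powers of $Z$. In characteristic $2$ its roots can be found in deterministic polynomial time [1], and each root can then be checked. □

Fix integers $r\ge2$ and $s\ge1$. Given a Boolean formula with $d\ge2$ variables, let $Q_0$ be the least power of $2$ such that

$$Q_0-srd\,Q_0^{1-1/r}-1\ \ge\ 4rd\,(1+s\ln Q_0).\tag{8}$$

Then $d<Q_0=O(d^r)$. Put $Q=Q_0^s$, and take disjoint index sets

$$I=\mathbb F_Q^{\,r},\qquad J=\mathbb F_{Q_0}^{\,sr},$$

both of size $Q^r$. Define $G$ as in Subsection 2.2, with $f(S)=|S|^{1-1/r}$. We regard a truth assignment as a polynomial $\xi$ of degree less than $d$ with coefficients $0$ and $1$, and set

$$X=G\ \cup\ \big\{\big(C_{Q,r}(\xi),\,C_{Q_0,sr}(\xi)\big)\ \big|\ \xi\text{ satisfies the formula}\big\}.$$

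We also allow each variable of $I$ to be replaced by $b\ge1$ copies which must be equal, and variables fixed at $0$ to be added. This gives any total $n\ge(b+1)Q^r$. Let $(P_{r,s})$ be the problem of minimizing a given rational objective vector over this set, with the formula, $b$ and $n$ as part of the input.

**Lemma 3.2** *For fixed $r$ and $s$, problem $(P_{r,s})$ is solvable in deterministic polynomial time.*

**Proof.** After summing the coefficients of copies and discarding fixed variables, we have an objective $h$ on $I\cup J$. Sort both index sets by non–decreasing coefficient. Let $A_j$ consist of the first $j$ elements of $I$, and $B$ of the first $f(I)=Q^{r-1}$ elements of $J$.

A best member of $G$ with $|S|=j$ consists of $A_j$, the first $\lceil j^{1-1/r}\rceil$ elements of $J$, and all other elements of $J$ with negative coefficient. Compute these solutions for $0\le j\le|I|$.

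Next, apply Lemma 3.1 to each non–empty $A_j$ with the code $C_{Q,r}$, and to $B$ with the code $C_{Q_0,sr}$. For every listed polynomial that is a satisfying assignment, compute the corresponding solution. Return the best solution found.

It remains to show that the pair $(S^*,U^*)$ of an unlisted assignment is not exposed. Since it was not listed for $B$,

$$|U^*\setminus B|\ge Q_0-srd\,Q_0^{1-1/r}.$$

Take the non–increasing vector $u$ of Lemma 2.2. Its $j$th entry is at most $4f(A_j)/j=4j^{-1/r}$. If the $t$th element of $S^*$ has position $j$ in $I$, then

$$t=|S^*\cap A_j|\le rd\,j^{1/r}.$$

So the entry of $u$ at this element is at most $4rd/t$. Summing over $t=1,\dots,Q$ gives $u(S^*)\le4rd(1+\ln Q)$. By (8), inequality (4) fails, and the pair is not exposed. □

### 3.2 Hardness of approximation

In $(P_{r,s})$ take $c=\mathbf 1_J$. Then $\bar x=0$ is the unique optimal solution. For a symmetric norm on $\mathbb R^n$ with $\varphi(1)=1$, formula (1) says that $\rho$ is the minimum of $|U|/\varphi(b|S|+|U|)$ over the non–zero solutions. Define

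$$\Lambda=\max_{1\le j\le Q^r}\frac{\varphi(bj)}{j^{1-1/r}}\ \ge\ 1.$$

Every member of $G$ satisfies $\varphi(b|S|+|U|)\le\Lambda|U|+|U|$. Therefore

$$\begin{aligned}\rho&\ge 1/(2\Lambda)&&\text{if the formula is unsatisfiable,}\\ \rho&\le Q^{1/s}/\varphi(bQ)&&\text{if it is satisfiable.}\end{aligned}\tag{9}$$

By adding dummy variables to the formula, we may assume that $Q$ exceeds any fixed constant.

**Theorem 3.1** *Fix $1<p<\infty$ and $0<\eta<(p-1)/(p\lceil p\rceil)$. There is a binary min–sum problem, polynomially solvable for every rational objective vector, for which it is NP–hard to approximate the $\ell_p$ stability radius within a factor*

$$n^{\frac{p-1}{p\lceil p\rceil}-\eta}.$$

*This holds even if $c$ is binary and $\bar x$ is the unique optimal solution.*

**Proof.** Take $r=\lceil p\rceil$, an integer $s>1/\eta$, $b=1$ and $n=2Q^r$. Since $\alpha\le1-1/r$, we have $\Lambda=1$. The factor in the statement is

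$$R=n^{\alpha/r-\eta}\le2Q^{\alpha-r\eta}.$$

By (9), an algorithm with factor $R$ returns at least $1/2$ for an unsatisfiable formula. For a satisfiable one it returns at most $2Q^{1/s-r\eta}$, which is less than $1/2$ for large $Q$. □

For integer $p$ this exponent matches the polynomial algorithm of Subsection 2.3. In particular, factor $n^{1/4}$ is attainable for the Euclidean radius of an optimal solution of every polynomially solvable problem, while factor $n^{1/4-\eta}$ is not, unless P = NP.

The same problems cover all symmetric norms for which $\Gamma$ is polynomially large.

**Theorem 3.2** *Let a symmetric norm on $\mathbb R^n$ be given for each $n$. Suppose that its parameter satisfies $\Gamma\ge n^\gamma$ for all large $n$, where $0<\gamma\le1$ is fixed. Unless P = NP, there is a problem $(P_{r,s})$ for whose stability radius no deterministic polynomial algorithm has factor $R=n^{\gamma^2/50}$.*

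**Proof.** Take $r=2$, $s=\lceil8/\gamma\rceil$, $L=\lceil2/\gamma\rceil\le3/\gamma$ and $n=2Q^L$. We first find a suitable number of copies $b$.

Put $t_i=\varphi(Q^{i+1})/\varphi(Q^i)\in[1,Q]$ for $0\le i<L$. Let $k$ attain $\Gamma$, and choose $l\le L$ with $Q^l\le k<Q^{l+1}$. Then

$$\prod_{i<l}t_i=\varphi(Q^l)\ge\frac\Gamma Q\ge Q^{L\gamma/2},$$

$$\prod_{l\le i<L}\frac Q{t_i}=\frac{\varphi(Q^l)}{Q^l}\cdot\frac{Q^L}{\varphi(Q^L)}\ge\frac{\varphi(k)}k\cdot\frac n{2\varphi(n)}\ge\frac\Gamma2\ge Q^{L\gamma/2}.$$

Hence some $i<l$ has $t_i\ge Q^{\gamma/2}$, and there is a first index $m>i$ with $t_m\le Q^{1-\gamma/2}$. It follows that $t_{m-1}\ge Q^{\gamma/2}$. Take $b=Q^{m-1}$, and note that $(b+1)Q^2\le n$.

Since $\varphi(j)$ is non–decreasing and $\varphi(j)/j$ is non–increasing,

$$\varphi(bj)^2\le\begin{cases}j\,\varphi(b)\,\varphi(bQ)&\text{if }1\le j\le Q,\\ (j/Q)\,\varphi(bQ)\,\varphi(bQ^2)&\text{if }Q\le j\le Q^2.\end{cases}$$

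In both cases the right hand side is at most $j\varphi(bQ)^2Q^{-\gamma/2}$. Thus $\Lambda\le\varphi(bQ)Q^{-\gamma/4}$, and the two bounds in (9) differ by a factor of at least $Q^{\gamma/8}/2$. For large $Q$ this exceeds $R^2$, because $R^2\le2Q^{3\gamma/25}$.

To decide satisfiability, try each $b\in\{1,Q,\dots,Q^{L-2}\}$. Run the algorithm on the instance of the given formula and on that of an unsatisfiable formula with the same variables. If the given formula is unsatisfiable, the two radii coincide, so the outputs differ by a factor of at most $R$ for every $b$. If it is satisfiable, they differ by more than $R$ for the value of $b$ found above. □

### 3.3 The closure problem

Hardness is not confined to specially constructed problems. In the *closure problem*, $X$ is defined by constraints of the form $x_i\le x_j$. It can be solved for every objective vector by a minimum cut computation [13]. The first reduction below uses the encoding of cliques known from partially ordered knapsack problems [10].

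**Theorem 3.3** *For the closure problem and fixed rational $1<p<\infty$, it is NP–hard to decide whether the $\ell_p$ radius of an optimal solution satisfies $\rho^p\le K$ for a given integer $K$. For $p=2$, an algorithm with factor $R$ yields an estimate of the optimal value of the densest $k$–subgraph problem within a factor $24R^2$.*

**Proof.** Take a graph $(V,E)$ and an integer $2\le k\le|V|$. Introduce variables $z$, $y_v$ for $v\in V$, and $y_e$ for $e\in E$. Impose $y_v\le z$ for all $v$, and $y_e\le y_v$ whenever $v$ is an end of $e$. Let $\bar x=0$.

For the first claim, assume $\binom k2\le|E|$. Replace each $y_v$ by $M=|E|+1$ copies which must be equal, and put $K=1+kM+\binom k2$. A solution with exactly $K$ ones exists if and only if the graph has a clique of size $k$.

Give every variable cost $\alpha$, and add $K/p$ to the cost of $z$. By the weighted inequality of arithmetic and geometric means, a solution with $j\ge1$ ones has cost

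$$K/p+\alpha j\ \ge\ K^{1/p}j^\alpha,$$

with equality exactly when $j=K$. So $\rho^p\le K$ if and only if the clique exists.

For the second claim we use no copies. Give $z$ cost $k$, each $y_v$ cost $1$, and each $y_e$ cost $0$. If $e(U)$ is the number of edges within $U\subseteq V$, then

$$\rho^{-2}=\max_{U\subseteq V}\frac{1+|U|+e(U)}{(k+|U|)^2}.$$

Let $e^*=\max_{|U|=k}e(U)$. If $|E|\le k/2$ then $e^*=|E|$. Otherwise $e^*\ge\lfloor k/2\rfloor$, so that $1+k\le4e^*$.

For $|U|\le k$ we have $e(U)\le e^*$. For $|U|\ge k$, averaging over $k$–element subsets gives $e(U)\le2e^*|U|^2/k^2$. In both cases the quotient is at most $(1+k+2e^*)/k^2$. Using a densest $k$–element set for the lower bound, we obtain

$$e^*/4\ \le\ k^2/\rho^2\ \le\ 6e^*.\qquad\square$$

Manurangsi [11] proved that, under the Exponential Time Hypothesis, $e^*$ cannot be approximated in polynomial time within $|V|^{1/(\log\log|V|)^C}$ for some constant $C$. Our second instance has at most $|V|^2$ variables. Under the same hypothesis, therefore, no polynomial algorithm for the Euclidean radius of the closure problem has factor $n^{1/(\log\log n)^{C+1}}$.

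### 3.4 Possible extensions

For non–integer $p$, Theorem 2.4 gives the optimal exponent for oracle algorithms, but Theorem 3.1 falls short of it. We do not know whether NP–hardness holds up to the exponent $(p-1)/p^2$ in that case, or whether the exponent $1/4$ is already optimal for the closure problem. Min–max objectives, and perturbations that must keep the coefficients non–negative, have not been treated here.

## References

[1] Berlekamp, E.R.: Factoring Polynomials over Large Finite Fields, Math. Comp., Vol. 24 (1970) 713–735.

[2] Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M.: Deterministic and Randomized Polynomial-Time Approximation of Radii, Mathematika, Vol. 48 (2001) 63–105.

[3] Chakravarti, N.; Wagelmans, A.P.M.: Calculation of Stability Radii for Combinatorial Optimization Problems, Oper. Res. Lett., Vol. 23 (1998) 1–7.

[4] Chlamtáč, E.; Dinitz, M.; Makarychev, Y.: Minimizing the Union: Tight Approximations for Small Set Bipartite Vertex Expansion, Proc. SODA (2017) 881–899.

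[5] Dadush, D.; Koh, Z.K.; Natura, B.; Végh, L.A.: An Accelerated Newton–Dinkelbach Method and Its Application to Two Variables per Inequality Systems, arXiv:2004.08634.

[6] Dobzinski, S.; Vondrák, J.: From Query Complexity to Computational Complexity, Proc. STOC (2012) 1107–1116.

[7] Eisner, M.J.; Severance, D.G.: Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases, J. Assoc. Comput. Mach., Vol. 23 (1976) 619–635.

[8] Friedlander, M.P.: Smoothed Analysis of Stability Radii over 0/1 Polytopes, arXiv:2611.01584 (2026).

[9] Guruswami, V.; Umans, C.; Vadhan, S.: Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes, J. Assoc. Comput. Mach., Vol. 56 (2009) Article 20.

[10] Johnson, D.S.; Niemi, K.A.: On Knapsacks, Partitions, and a New Dynamic Programming Technique for Trees, Math. Oper. Res., Vol. 8 (1983) 1–14.

[11] Manurangsi, P.: Almost-Polynomial Ratio ETH-Hardness of Approximating Densest $k$-Subgraph, Proc. STOC (2017) 954–961.

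[12] Parvaresh, F.; Vardy, A.: Correcting Errors Beyond the Guruswami–Sudan Radius in Polynomial Time, Proc. FOCS (2005) 285–294.

[13] Picard, J.-C.: Maximal Closure of a Graph and Applications to Combinatorial Problems, Management Sci., Vol. 22 (1976) 1268–1272.

[14] Schulz, A.S.: On the Relative Complexity of 15 Problems Related to 0/1-Integer Programming, in: Research Trends in Combinatorial Optimization, Springer (2009) 399–428.

[15] Shoup, V.: New Algorithms for Finding Irreducible Polynomials over Finite Fields, Math. Comp., Vol. 54 (1990) 435–447.

[16] Sotskov, Yu.N.; Leontev, V.K.; Gordeev, E.N.: Some Concepts of Stability Analysis in Combinatorial Optimization, Discrete Appl. Math., Vol. 58 (1995) 169–190.

[17] Svitkina, Z.; Fleischer, L.: Submodular Approximation: Sampling-Based Algorithms and Lower Bounds, SIAM J. Comput., Vol. 40 (2011) 1715–1737.

[18] Van Hoesel, C.P.M.; Wagelmans, A.P.M.: On the Complexity of Postoptimality Analysis of 0/1 Programs, Discrete Appl. Math., Vol. 91 (1999) 251–263.

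[19] Wendell, R.E.: The Tolerance Approach to Sensitivity Analysis in Linear Programming, Management Sci., Vol. 31 (1985) 564–578.
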